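\documentclass[onecolumn,12pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\EE{\mathbf{E}}
\def\PP{\mathbf{P}}
\def\R{\mathbb{R}}
\def\LL{\mathcal{L}}
\def\Ev{\mathcal{E}}
\def\Od{\mathcal{O}}
\def\Cb{\overline{C}}
\def\tX{\tilde{X}}
\def\tY{\tilde{Y}}
\def\vol{\operatorname{vol}}
\def\rms{\operatorname{rms}}
\begin{document}

\title{Relay Memory in the $N$-Relay Gaussian Diamond Network: The Worst-Case Gap
to the Cutset Bound is $\log(N+N^2/T)+O(1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Gaussian diamond network, a source reaches a destination through $N$
parallel relays. Chern and \"Ozg\"ur showed that the cutset bound of this network
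can be approached within $2\log N$ bits, and Li and Kim reduced the gap to $\log N$.
In both results the relays process arbitrarily long blocks. We ask what gap is
possible when each symbol sent by a relay may depend on only $T$ consecutive
received symbols. Nodes have single antennas and average power constraints, the
gains are fixed and known, the relay maps may vary with time, and the source and
destination are unrestricted.

We show that for all $N$ and $T$, the worst-case gap to the cutset bound over all
channel gains is $\log(N+N^2/T)$, up to an absolute additive constant. Thus
symbol-by-symbol relays already attain a gap of $2\log N+O(1)$, and this is optimal
for them. Each doubling of the memory is worth about one bit until $T$ reaches $N$,
and memory of order $N$ is necessary and sufficient for a gap of $\log N+O(1)$. Our
strategies use finite-dimensional lattice quantizers. The converse applies to
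arbitrary sliding-window relay maps and rests on an isoperimetric inequality for
entropy.
\end{abstract}

\section{Introduction}
Consider a source that broadcasts to $N$ relays over a Gaussian channel, and a
destination that hears the relays over a Gaussian multiple access channel. The
capacity of this diamond network \cite{schein} is unknown, but it is well
approximated by the cutset bound. The results for general Gaussian networks
\cite{adt,nnc} leave a gap linear in $N$. Chern and \"Ozg\"ur \cite{co} obtained a
gap of $2\log N$ by partial decode-and-forward. They obtained nearly the same gap by
compress-and-forward, with quantization noise $N$ times stronger than the channel
noise. Li and Kim \cite{likim} then reached $\log N$ by letting the relays decode
nested sets of messages and transmit coherently.

These gaps are small because each relay wastes very little. In the
compress-and-forward strategy of \cite{co}, a relay spends only about $1/N$ bits per
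symbol on describing its own noise. This accuracy is obtained by fixing $N$ and
letting the dimension of the quantizers and codebooks tend to infinity. The one
symbol-by-symbol strategy examined in \cite{co}, amplify-and-forward, has an
unbounded gap. One is led to ask: how many symbols must a relay process jointly for
the logarithmic approximations to hold, and what is the gap with fewer?

We answer this up to an additive constant. If every transmitted relay symbol depends
on at most $T$ consecutive received symbols, then the worst-case gap to the cutset
bound is
\[
\log N+\log\Big(1+\frac NT\Big)+O(1).
\]
The new term is a surface effect. A relay forwards noise when that noise carries its
observation across the boundary of a quantization cell. If the cells are $\Gamma$
times coarser than the noise in variance, the resulting cost per symbol for good
cells in $T$ complex dimensions is of order $1/\Gamma+1/\sqrt{\Gamma T}$. The first
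term is the penalty identified in \cite{co}, and the second is invisible at infinite
blocklength. Keeping the total cost of $N$ relays bounded calls for
$\Gamma\approx N+N^2/T$.

Turning this estimate into a theorem takes some care in both directions. The
strategy must collect the beamforming gain even though relays with finite memory
sometimes disagree, and it cannot afford a constant shaping loss at each relay. The
converse must cover relays that do not quantize at all, overlapping windows, and
source codebooks designed to avoid the cell boundaries.

Section~\ref{sec:model} gives the model and Section~\ref{sec:main} the results.
Section~\ref{sec:quant} describes how the relays quantize, and Section~\ref{sec:map}
how they forward. Section~\ref{sec:conv} proves the converse. The appendix contains
the proofs of two geometric lemmas.

\subsection{Related Work}
A logarithmic gap by coarse quantization was found independently in
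\cite{sengupta}, and the idea was extended to other topologies in \cite{kolte}. The
gap in \cite{likim} is stated as $\frac12\log N$ for real channels, which corresponds
to $\log N$ per complex symbol. None of these works limits the memory of the relays.

Amplify-and-forward is within a constant of capacity in the symmetric diamond network
\cite{nd}, but with general gains it can lose about half of the capacity \cite{naz}.
Nonlinear memoryless maps were studied under an SNR criterion in \cite{gj}, and
sawtooth maps for a single relay in \cite{ks}. Finite-length processing at
intermediate nodes was studied for line networks in \cite{nft}. We know of no
published work that determines how the gap of the diamond network depends on relay
memory.

Several of our tools are borrowed. Assigning digits of the source signal to
different relays follows the deterministic model of \cite{adt}, and we label lattice
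points as in Voronoi codes \cite{cs}. The connection between noise-resistant rounding
and tilings of $\R^d$ with surface area of order $\sqrt d$ appears in \cite{korw}.
High-dimensional geometry was used to improve the cutset bound for a single relay in
\cite{wo}. Our converse uses different inequalities, taken from \cite{nash,stam,ko},
and adds up the losses of many relays.

\section{Model}\label{sec:model}
We use the single-antenna model of \cite{co}. The source sends $X[t]$, relay $i$
receives $Y_i[t]$ and sends $X_i[t]$, and the destination receives $Y[t]$, where
\[
Y_i[t]=h_{is}X[t]+Z_i[t],\qquad Y[t]=\sum_{i=1}^N h_{id}X_i[t]+Z[t].
\]
The complex gains are fixed and known at all nodes. The noises are i.i.d.\ circularly
symmetric Gaussian. Each transmitter has an average power constraint equal to
$\mathrm{SNR}$ times the noise variance. A code of length $n$ consists of a source
encoder, a map $\mathbb{C}^n\to\mathbb{C}^n$ at each relay, and a decoder. The
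capacity $C$ is the supremum of the rates achievable with vanishing average error
probability.

\begin{definition}
A code has \emph{relay memory} $T$ if each $X_i[t]$ is a function of at most $T$
consecutive symbols of $Y_i$. Both the function and the position of the window may
depend on $i$ and $t$. We write $C_T$ for the supremum of the rates achievable by
such codes, with $T$ fixed and $n\to\infty$.
\end{definition}

The case $T=1$ is symbol-by-symbol relaying. As in \cite{co}, we do not impose
causality. Our strategies work on disjoint blocks of $T$ symbols, so they become
causal after a delay of $T$.

The relays can undo the phases of the gains. After scaling, and listing real and
imaginary parts in time order, the channel becomes
\[
Y_i=\sqrt{g_i}\,X+Z_i,\qquad Y=\sum_{i=1}^N b_iX_i+Z,
\]
with $g_i=|h_{is}|^2\,\mathrm{SNR}$ and $b_i=|h_{id}|\sqrt{\mathrm{SNR}}$. All signals
are now real vectors, with unit noise variance and unit power per coordinate. A window
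has $d=2T$ coordinates. We number the relays so that $g_1\ge\dots\ge g_N$.

The cutset bound is
$\Cb=\sup\min_{\Lambda}I(X,X_\Lambda;Y,Y_{\Lambda^c}|X_{\Lambda^c})$ per complex
symbol, where $\Lambda$ ranges over sets of relays and the supremum is over input
distributions that meet the power constraints. By \cite[Sec.~IV]{co}, every $\Lambda$
satisfies
\begin{equation}\label{eq:cut}
\Cb\le\log\Big(1+\sum_{i\notin\Lambda}g_i\Big)
+\log\Big(1+\Big(\sum_{i\in\Lambda}b_i\Big)^2\Big).
\end{equation}
We study $G(N,T)=\sup(\Cb-C_T)$, where the supremum is over all gains and SNRs.

Logarithms are natural in the proofs. A change of base affects only the constants in
the theorems. All constants implied by $O(\cdot)$ are absolute, and $|\cdot|$ is the
Euclidean norm.

\section{Main Result}\label{sec:main}
\begin{theorem}\label{thm:ach}
There is an absolute constant $c_1$ such that every $N$-relay diamond network
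satisfies, for every $T\ge1$,
\[
C_T\ge\Cb-\log\Big(N+\frac{N^2}{T}\Big)-c_1 .
\]
\end{theorem}

\begin{theorem}\label{thm:conv}
There is an absolute constant $c_2$ such that for every $N$, some $N$-relay diamond
network satisfies, for every $T\ge1$,
\[
C_T\le\Cb-\log\Big(N+\frac{N^2}{T}\Big)+c_2 .
\]
\end{theorem}

\begin{corollary}
$G(N,T)=\log(N+N^2/T)+O(1)$, uniformly in $N$ and $T$. In particular,
$G(N,1)=2\log N+O(1)$. For a sequence $T_N$, the difference $G(N,T_N)-\log N$ is
bounded if and only if $\inf_N T_N/N>0$.
\end{corollary}

\begin{remark}
Short memory also causes a loss relative to the capacity itself.
Theorem~\ref{thm:ach} gives $C\ge C_N\ge\Cb-\log(2N)-c_1$. The network of
Theorem~\ref{thm:conv} therefore has $C-C_T\ge\log(1+N/T)-O(1)$.
\end{remark}

\begin{remark}
We have not optimized $c_1$ and $c_2$, and the proofs give large values. The theorems
identify the dependence on $N$ and $T$. They do not improve the numerical bounds of
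\cite{co,likim} for unrestricted relays.
\end{remark}

The next two sections prove Theorem~\ref{thm:ach}, and Section~\ref{sec:conv} proves
Theorem~\ref{thm:conv}.

\section{Lattice Quantization at the Relays}\label{sec:quant}
We use one strategy for $T\ge\sqrt N$ and another for $T<\sqrt N$. This section
develops what they have in common. Put
\[
\Gamma=10^4\,(N+N^2/T),\qquad M=e^{\Cb/2}.
\]
If $M<16\sqrt\Gamma$, then Theorem~\ref{thm:ach} holds with rate zero. Otherwise let
$m_*\ge2$ be the largest power of two not exceeding $M/(8\sqrt\Gamma)$. It is enough
to achieve the rate $2\log m_*-O(1)$.

\subsection{Grouping the Relays}
Let $B_i=1+\sum_{l\le i}b_l$ and $S_i=\sum_{l\ge i}g_l$. Taking
$\Lambda=\{1,\dots,i-1\}$ in \eqref{eq:cut} gives
\begin{equation}\label{eq:chain}
M^2\le(1+S_i)B_{i-1}^2,\qquad i=1,\dots,N+1 .
\end{equation}
Set $i_0=0$, and let $i_k$ be the first index with $B_{i_k}\ge2B_{i_{k-1}}$, for as
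long as such an index exists. This defines $i_1<\dots<i_L$, and $L\ge1$ because
$B_N\ge M$. Group $k$ consists of the $n_k=i_k-i_{k-1}$ relays in $(i_{k-1},i_k]$.
Relays after $i_L$ stay silent. Write $P_k=B_{i_k}$, and let $\beta_k=P_k-P_{k-1}$ be
the sum of the $b_i$ in group $k$. Then
\[
\beta_k\ge P_k/2,\qquad B_{i_k-1}<2P_{k-1},\qquad M\le B_N<2P_L .
\]

Each strategy specifies two numbers for each group. The first, $\nu_k\in\{1,n_k\}$, is
the factor of beamforming gain that the group gives up. The second, $\mu_k\ge1$, is at
least the number of its relays that transmit in any one block. With $\nu_0=1$, we will
always have
\begin{equation}\label{eq:budget}
\max_k\nu_k\le1+\frac NT,\qquad \sum_{k=1}^L\nu_{k-1}(1+\log\mu_k)\le13N .
\end{equation}

Let $m_0=1$, and let $m_k$ be the largest power of two not exceeding
\[
\min\big\{m_*,\ \max\{m_{k-1},\beta_k/\sqrt{\nu_k}\}\big\}.
\]
The $m_k$ are nondecreasing, and $m_L=m_*$ because
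$\beta_L/\sqrt{\nu_L}\ge M/(4\sqrt N)\ge m_*$. Call group $k$ \emph{active} if
$m_k>m_{k-1}$. In that case
\begin{equation}\label{eq:amp}
m_k\le\beta_k/\sqrt{\nu_k}.
\end{equation}
Only active groups transmit, and a sum over $k$ without limits runs over these groups.
Group $k$ will quantize the source signal at the scale $\ell_k=m_{k-1}/m_*$. In these
units, the noise of each of its relays has standard deviation at most
\[
\sigma_k=\frac1{\ell_k\sqrt{g_{i_k}}}.
\]

\begin{lemma}\label{lem:group}
Every active group has $g_{i_k}>0$, and $\sum_k\sigma_k^2/\nu_{k-1}\le3N/\Gamma$.
\end{lemma}
\begin{proof}
Let $k$ be active. Then $m_{k-1}\le m_*/2$, so the definition of $m_{k-1}$ gives
\begin{equation}\label{eq:mlow}
m_{k-1}\ge P_{k-1}/(4\sqrt{\nu_{k-1}}).
\end{equation}
This also holds for $k=1$. Hence $P_{k-1}\le2\sqrt N\,m_*\le M/4$. Put
$\theta_k=M^2/(8P_{k-1}^2)\ge2$. By \eqref{eq:chain}, $1+S_{i_k}\ge2\theta_k$, and so
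$S_{i_k}\ge\theta_k$. In particular $g_{i_k}>0$.

Define $\chi(s)=1/g_l$ for $s\in(S_{l+1},S_l]$. Each such interval has length $g_l$,
so $\int\chi\le N$. On $(0,\theta_k]$ we have $\chi\ge1/g_{i_k}$. The intervals
$(\theta_k/4,\theta_k]$ are disjoint, since $P_k\ge2P_{k-1}$. Therefore
$\sum_k\theta_k/g_{i_k}\le4N/3$. Finally, \eqref{eq:mlow} and $m_*^2\le M^2/(64\Gamma)$
give $\sigma_k^2/\nu_{k-1}\le2\theta_k/(\Gamma g_{i_k})$.
\end{proof}

Define
\[
u_k=3\sigma_k\sqrt d,\qquad w_k=24u_k^2+u_k\sqrt{8\log\mu_k}.
\]
Lemma~\ref{lem:group}, \eqref{eq:budget} and the Cauchy--Schwarz inequality give
\[
\sum_ku_k^2\le\frac{27d}{10^4},\qquad
\sum_ku_k\sqrt{1+\log\mu_k}\le\Big(\frac{27dN}{\Gamma}\cdot13N\Big)^{1/2}
\le\frac{14d}{100}.
\]
Since $1+\sqrt{8x}\le3\sqrt{1+x}$, it follows that
\begin{equation}\label{eq:waste}
\sum_k(u_k+w_k)\le d/2 .
\end{equation}
The first of these bounds also shows that $\sigma_k\le1$.

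\subsection{The Quantizer and the Source Distribution}
In every dimension there is a lattice whose covering radius is at most three times its
packing radius \cite{rogers}. Scale such a lattice $\LL\subset\R^d$ so that its Voronoi
cell $V$ satisfies
\[
\{|x|\le\sqrt d/3\}\subseteq V\subseteq\{|x|\le\sqrt d\}.
\]
Then $V$ contains a cube of side $2/3$, so $\log\vol V\ge-d$. Let $Q$ map a point to the
nearest point of $\LL$, with ties broken consistently under lattice translations. The
next lemma is proved in the appendix.

\begin{lemma}\label{lem:guard}
Let $u=3\sigma\sqrt d>0$ and $24u^2\le w\le d/2$. Let $E$ be uniform on $(1-w/d)V$. Let
$\lambda=Q(E+z)$, where $z$ is independent white Gaussian noise with standard deviation
at most $\sigma$ per coordinate. Then
\[
\PP[\lambda\ne0]\le3u\,e^{-w^2/(8u^2)},\qquad
H(\lambda|E)\le6u\,e^{-w^2/(8u^2)} .
\]
\end{lemma}

In each block of $d$ coordinates, draw $X$ uniformly from $V$. For each active $k$, draw
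$E_k$ independently and uniformly from $(1-w_k/d)V$. Define the dither $D_k\in V$ by
$D_k\equiv E_k-X/\ell_k\pmod\LL$. Thus $X/\ell_k+D_k=\xi_k+E_k$ for a lattice point
$\xi_k$.

Given $D=(D_k)$, the vector $X$ is uniform on a subset $V_D$ of $V$, whose points stay
away from the cell boundaries at every scale $\ell_k$. The entropy lost in this way is
\[
I(X;D)\le\sum_k\big(\log\vol V-h(E_k)\big)\le2\sum_kw_k\le d .
\]
Hence
\begin{equation}\label{eq:source}
\EE\log\vol V_D=h(X|D)\ge\log\vol V-d .
\end{equation}

Relay $i$ of group $k$ computes the lattice point
\[
Q\Big(\frac{Y_i}{\ell_k\sqrt{g_i}}+D_k\Big)=\xi_k+\lambda_i,\qquad
\text{where }\lambda_i=Q(E_k+z_i),\quad z_i=\frac{Z_i}{\ell_k\sqrt{g_i}} .
\]
By Lemma~\ref{lem:guard},
\begin{equation}\label{eq:err}
\PP[\lambda_i\neq0]\le3u_k/\mu_k,\qquad H(\lambda_i|E_k)\le6u_k/\mu_k .
\end{equation}

\subsection{The Achievable Rate}
Each relay sends a function of its lattice point and of a shared random variable
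$\Theta$. This variable consists of $D$ and of further randomness, independent of
everything above. We will make the expected power of every relay strictly less than one.

Under this condition, $C_T\ge I(X;Y|\Theta)/T$. To see this, draw $\Theta$ independently
for each block, and draw the source codebook from the conditional law of $X$ given
$\Theta$. Below the stated rate, the expected error probability tends to zero, as for any
memoryless channel whose state is known at both ends. The source meets its power
constraint because $|X|^2\le d$. The empirical power of each relay converges in $L^1$ to
its mean, and so does its conditional expectation given the codebook and the sequence of
$\Theta$'s. We can therefore fix a codebook and a sequence for which the error probability
is small and all power constraints hold. The result is a deterministic code with relay
memory $T$.

Given $(X,\Theta)$, the signal $Y-Z$ is determined by the $\lambda_i$ of the transmitting
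relays. By \eqref{eq:err} and \eqref{eq:waste},
\[
h(Y|X,\Theta)\le h(Z)+6\sum_ku_k=O(d).
\]
To prove Theorem~\ref{thm:ach}, it remains to choose $\nu_k,\mu_k$ satisfying
\eqref{eq:budget}, and relay maps of power less than one, such that
\begin{equation}\label{eq:goal}
h(Y|\Theta)\ge d\log m_*-O(d).
\end{equation}

\section{Mapping and Forwarding}\label{sec:map}
\subsection{Correlated Gaussian Codebooks for $T\ge\sqrt N$}
Take $\nu_k=1$ and $\mu_k=n_k$. Then \eqref{eq:budget} holds, because
$1+\log n_k\le n_k$.

For each active group, draw an independent centered Gaussian codebook
$\Phi_k:\LL\to\R^d$. Its $d$ coordinates are i.i.d.\ processes on $\LL$ with covariance
function $\frac12\exp(-|\xi-\xi'|^2/d)$. The codebooks are part of $\Theta$. Relay $i$ of
group $k$ sends $\Phi_k(\xi_k+\lambda_i)$, which has power $1/2$. Nearby lattice points
have correlated codewords, so the signals of a group add coherently even when its relays
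disagree.

Let $\mathbf z$ be the collection of the $z_i$. Given $(\Theta,\mathbf z)$, we have
$Y=F(X)+Z$, where
\[
F(x)=\sum_k\ \sum_{i\in\text{group }k}b_i\,\Phi_k\big(Q(x/\ell_k+D_k+z_i)\big).
\]
The conditional density of $Y$ at $y$ is
$(\vol V_D)^{-1}\int_{V_D}\gamma(y-F(x'))\,dx'$, where $\gamma$ is the standard Gaussian
density on $\R^d$. For fixed $x,x',D,\mathbf z$, the vector $F(x)-F(x')$ has i.i.d.\
centered Gaussian coordinates, of some variance $v(x,x')$. Averaging over the codebooks
and $Z$ gives
\[
\EE\,\gamma\big(F(x)+Z-F(x')\big)=\big(2\pi(2+v(x,x'))\big)^{-d/2}
\le(1+v(x,x'))^{-d/2}.
\]
Jensen's inequality now yields
\begin{equation}\label{eq:jensen}
h(Y|\Theta)\ge h(Y|\Theta,\mathbf z)\ge
\EE\log\vol V_D-\EE\log\int_V(1+v(X,x'))^{-d/2}dx' .
\end{equation}

Put $R=1+\max_i|z_i|/\sqrt d$. On input $x$, the lattice points of group $k$ lie within
$R\sqrt d$ of $x/\ell_k+D_k$, and hence within $2R\sqrt d$ of each other. Suppose that
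\begin{equation}\label{eq:far}
|x-x'|\ge5R\ell_k\sqrt d .
\end{equation}
Then each of these points is at distance at least $3R\sqrt d$ from each point that the
group obtains on input $x'$. The codebooks of different groups are independent, so we may
keep only the variance contributed by group $k$. With \eqref{eq:amp} this gives
\[
v(x,x')\ge\beta_k^2\big(e^{-4R^2}-e^{-9R^2}\big)\ge m_k^2e^{-5R^2}.
\]

Fix $x\in V$. Classify $x'\in V$ by the largest active $k$ for which \eqref{eq:far} holds,
with $k=0$ if there is none. On class $k$, the integrand in \eqref{eq:jensen} is at most
$(e^{5R^2/2}/m_k)^d$. The next active group has scale $m_k/m_*$, so class $k$ lies in a
ball of radius $5R\sqrt d\,m_k/m_*$. This is also true of the last class, for which
$m_k=m_*$. A ball of radius $r\sqrt d$ has volume at most $(\sqrt{2\pi e}\,r)^d$. Hence
\[
\int_V(1+v(x,x'))^{-d/2}dx'\le(N+1)
\Big(\frac{5\sqrt{2\pi e}\,R\,e^{5R^2/2}}{m_*}\Big)^d .
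\]
Since $\sigma_k\le1$ and $\EE e^{|Z_i|^2/4}=2^{d/2}$, we have
$\EE\max_i|z_i|^2\le4\log(N2^{d/2})$. Thus $d\,\EE R^2=O(d+\log N)$. Together with
\eqref{eq:source} and \eqref{eq:jensen}, this gives
\[
h(Y|\Theta)\ge d\log m_*-O(d+\log N).
\]
For $T\ge\sqrt N$, this is \eqref{eq:goal}.

\subsection{Digit Forwarding for $T<\sqrt N$}
For very short blocks, we cannot afford the term $\log N$ above. We replace the random
codebooks by digits that fit together exactly.

There are at least $\frac12\log N$ powers of two in $[1,N/T]$. The sum of
$n_0\cdot\#\{k:n_k>n_0\}$ over these values $n_0$ is at most
$2\sum_{k=1}^Ln_k\le2N$. We can therefore fix $n_0\in[1,N/T]$ with
\begin{equation}\label{eq:thresh}
n_0\cdot\#\{k:n_k>n_0\}\cdot\log N\le4N .
\end{equation}
Call group $k$ \emph{large} if $n_k>n_0$, and \emph{small} otherwise. Take
$(\nu_k,\mu_k)=(1,N^3)$ for large groups and $(\nu_k,\mu_k)=(n_k,1)$ for small groups.
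Then $\nu_k\le n_0$ and $\sum_{k=1}^L\nu_{k-1}\le N$, so \eqref{eq:thresh} implies
\eqref{eq:budget}.

Fix a basis of $\LL$ and let $q_k=m_k/m_{k-1}$. For $\xi\in\LL$, let
$[\xi]_k\in\{0,\dots,q_k-1\}^d$ be its coordinate vector reduced modulo $q_k$. The active
groups transmit as follows.
\begin{itemize}
\item In a large group, every relay $i$ sends $m_{k-1}[\xi_k+\lambda_i]_k/\beta_k$.
\item In a small group, one relay $i$ is chosen with probability proportional to $b_i^2$.
It sends $m_{k-1}[\xi_k+\lambda_i]_k/b_i$, and the others are silent. The choice is part of
$\Theta$.
\end{itemize}
In a large group, each relay has power less than $m_k^2/\beta_k^2$. In a small group, each
has power less than $m_k^2/\sum_lb_l^2\le n_km_k^2/\beta_k^2$, where $l$ runs over the
group. Both bounds are at most one by \eqref{eq:amp}.

Let $J_k=[\xi_k]_k$ for a large group. For a small group, let $J_k=[\xi_k+\lambda_i]_k$,
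where $i$ is the chosen relay. Then
\[
Y=J+\Delta+Z,\qquad J=\sum_km_{k-1}J_k ,
\]
where $\Delta$ is a fixed linear combination of the differences
$[\xi_k+\lambda_i]_k-[\xi_k]_k$ over the relays of the large groups. We show that $J$ has
nearly full entropy and that $\Delta$ has little.

The vector $J$ determines all the $J_k$, as its mixed-radix digits. Given
$(\Theta,\mathbf z)$, each digit has the form $J_k=[Q(X/\ell_k+c_k)]_k$ for a fixed vector
$c_k$. Suppose that $x$ and $x'$ give the same digits and that $x-x'\in\ell_k\LL$. Then
\[
(x-x')/\ell_k=Q(x/\ell_k+c_k)-Q(x'/\ell_k+c_k)\in q_k\LL ,
\]
so $x-x'\in(m_k/m_*)\LL$. By induction over the active groups, starting from the finest
scale, $x-x'\in\LL/m_*$ implies $x-x'\in\LL$. Up to a null set, each level set of $J$ in
$V$ therefore maps injectively into $\R^d/(\LL/m_*)$. Its volume is at most
$m_*^{-d}\vol V$. By \eqref{eq:source},
\begin{equation}\label{eq:HJ}
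H(J|\Theta)\ge I(X;J|\Theta,\mathbf z)\ge h(X|D)-\log(m_*^{-d}\vol V)\ge d\log m_*-d .
\end{equation}

Now let $i$ be a relay in a large group, and let $\epsilon=\PP[\lambda_i\ne0]$. By
\eqref{eq:err} and $u_k\le T\le N$, we have $\epsilon\le3/N^2$. Since
$|\lambda_i|\le2|E_k+z_i|$, we also have $\EE|\lambda_i|^2\le8d$. Add to $\lambda_i$ an
independent vector uniform on $V$, and apply the Gaussian maximum entropy bound. This gives
\[
H(\lambda_i\mid\lambda_i\ne0)\le\frac d2\log\frac{18\pi e}{\epsilon}-\log\vol V .
\]
The difference $[\xi_k+\lambda_i]_k-[\xi_k]_k$ vanishes when $\lambda_i=0$. Otherwise it is
determined by $\lambda_i$ and $d$ carry bits. With $h_2$ the binary entropy function, its
entropy is thus at most
\[
h_2(\epsilon)+\epsilon\big(H(\lambda_i\mid\lambda_i\ne0)+d\log2\big)
=O(d\sqrt\epsilon)=O(d/N).
\]
Summing over the relays gives $H(\Delta)=O(d)$.

Finally, $J$ is an integer vector, so $H(J|J+Z)\le H(\lfloor Z\rfloor)=O(d)$. Therefore
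\[
h(Y|\Theta)\ge h(J+Z|\Theta)-H(\Delta)\ge h(Z)+H(J|\Theta)-O(d).
\]
With \eqref{eq:HJ}, this gives \eqref{eq:goal}, and Theorem~\ref{thm:ach} is proved.

\subsection{Discussion}
For $T=1$, the digit strategy is very simple. We may take $\LL=2\mathbb{Z}^2$ and $n_0=N$,
so that no group is large. At each time, one relay from each active group scales and shifts
its sample, rounds the real and imaginary parts to integers, and sends a multiple of their
residues modulo a power of two. This attains the $2\log N$ gap of \cite{co} up to a
constant, with all coding done at the source and the destination.

The two terms of $\Gamma$ correspond to the two sums bounded before \eqref{eq:waste}. On a
network in which every group is a single relay, the bound on $\sum u_k^2$ uses
$\Gamma\gtrsim N$, which is the quantization rule of \cite{co}. The bound on $\sum u_k$ uses
$\Gamma\gtrsim N^2/T$. We show next that, in the worst case, no choice of relay maps avoids
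these losses.

\section{The Converse}\label{sec:conv}
\subsection{An Isoperimetric Inequality for Entropy}
For $x\le0$, define
\[
\Psi(x)=\frac14\Big(\frac{e^{x}}{\sqrt d}+e^{2x}\Big),
\]
and continue $\Psi$ along its tangent line for $x>0$. This function is positive, increasing
and convex. The following lemma, proved in the appendix, says that an informative
description of a noisy signal by short windows has a cost. Either the description retains
some of the noise, or the signal is far from locally uniform.

\begin{lemma}\label{lem:iso}
Let $d\ge2$ divide $p$. Let $\tX\in\R^p$ have finite variance and finite differential
entropy. Let $\tY=\tX+\sigma Z$, with $\sigma>0$ and $Z$ an independent standard Gaussian
vector. Let $A$ be the index of the cube containing $\tY$ in a fixed axis-parallel grid of
side $\tau$. Let $U$ be an integer vector of finite entropy, each entry of which is a
function of at most $d$ consecutive coordinates of $\tY$. Put $W=(A,U)$ and
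\[
\Omega=\frac1p\Big(H(W|\tX)+H(A)+p\log\tau-h(\tX)\Big).
\]
Then
\[
2\Omega\ge\Psi\Big(\log\sigma+\frac{H(W)-h(\tX)}{p}-2\Omega\Big).
\]
\end{lemma}

We also need two facts about dithered rounding. For a random vector $\xi\in\R^p$, write
$\rms(\xi)=(\EE|\xi|^2/p)^{1/2}$. Let $D$ be uniform on $[0,1)^p$ and independent of
$(\zeta,\xi)$. Then
\begin{align}
H\big(\lfloor\zeta+\xi+D\rfloor-\lfloor\zeta+D\rfloor\big)&\le p\,f(\rms(\xi)),
\label{eq:f1}\\
H\big(\lfloor\zeta+D\rfloor\,\big|\,D\big)&=h(\zeta-D).\label{eq:f2}
\end{align}
Here $f(s)$ is the largest entropy of an integer random variable with mean absolute value
at most $s$. It is concave and increasing, and it tends to zero with $s$. For
\eqref{eq:f1}, note that the $j$th coordinate of the difference has mean absolute value
$\EE|\xi_j|$. The identity \eqref{eq:f2} is from \cite{zf}. It holds because
$\PP[\lfloor\zeta+D\rfloor=q\,|\,D]$ is the density of $\zeta-D$ at the point $q-D$.

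\subsection{Proof of Theorem~\ref{thm:conv}}
The case $N=1$ follows from $C_T\le\Cb$, so let $N\ge2$. For a large number $a$, take
\[
g_i=a^{2(N+1-i)},\qquad b_i=a^i .
\]
Geometrically spaced gains were used in \cite[Sec.~V-A]{co} to illustrate the choice of
superposition rates. Evaluate the cut $\Lambda$ with independent Gaussian inputs. If $i$ is
the first index outside $\Lambda$, or $i=N+1$ when there is none, the two hops contribute at
least $2(N+1-i)\log a$ and $2(i-1)\log a$. Hence $\Cb\ge2N\log a$.

Consider any code of length $n$ with relay memory $T$. Appending fewer than $T$ idle symbols
does not affect the asymptotic rate, so we assume that $d$ divides $p=2n$. From now on, all
signals are vectors in $\R^p$. Define $\delta$ by
\[
I(X;Y)=p\,(N\log a-\delta).
\]
By Fano's inequality, it suffices to prove that
\begin{equation}\label{eq:target}
2\delta\ge\log(N+N^2/T)-O(1).
\end{equation}
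Below, $o(1)$ denotes a quantity that depends only on $N$ and $a$, and tends to zero as
$a\to\infty$. A single large value of $a$ will therefore serve for all $T$ and all codes.

\emph{Step 1: Two entropy budgets.} Put $\varepsilon_i=a^{i-N-1}$, and rescale the relay
observations so that $Y_i=X+\varepsilon_iZ_i$. With $Z'$ an independent standard Gaussian
vector, define
\[
e_k=\frac1p\,h\big(X+\varepsilon_kZ'/\sqrt2\big),\qquad t_k=e_{N+1}-e_k,\qquad
k=2,\dots,N+1 .
\]
The power constraint gives $e_{N+1}\le\frac12\log(3\pi e)$. A sufficient statistic for $X$
from all the relay observations has the form $X+\varepsilon_*Z'$, where
$\varepsilon_1/\sqrt2\le\varepsilon_*\le\varepsilon_2/\sqrt2$ for $a\ge2$. By data
processing,
\[
e_2\ge\frac1p I(X;Y)+\frac12\log(2\pi e\varepsilon_*^2)\ge-\delta+\frac12\log(\pi e).
\]
Adding independent noise increases entropy, so
\begin{equation}\label{eq:t}
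0=t_{N+1}\le t_N\le\dots\le t_2\le\delta+1 .
\end{equation}

Next let $O_j=Z+\sum_{i\le j}a^iX_i$, so that $O_N=Y$ and $\rms(O_j)\le2a^j$. Define
\[
v_j=\frac1p\big(h(O_j|X)-h(Z)\big),\qquad j=0,\dots,N .
\]
The $X_i$ are independent given $X$, and $h(Y)-h(Z)\le p\log(2a^N)$. Hence
\begin{equation}\label{eq:v}
0=v_0\le v_1\le\dots\le v_N\le\delta+1 .
\end{equation}

For $k=2,\dots,N$, put
\[
\omega_k=(t_k-t_{k+1})+(v_k-v_{k-2}),\qquad y_k=\max\{t_{k+1},v_{k-2}\}.
\]
Thus $\omega_k$ is the part of the two budgets spent at the scale of relay $k$, and
$0\le y_k\le\delta+1$. Using $1-e^{-r-s}\le(1-e^{-r})+(1-e^{-s})$ for $r,s\ge0$, we obtain
telescoping sums:
\begin{equation}\label{eq:tele}
\sum_{k=2}^Ne^{-y_k}(1-e^{-\omega_k})\le
\sum_{k=2}^N(e^{-t_{k+1}}-e^{-t_k})+\sum_{k=2}^N(e^{-v_{k-2}}-e^{-v_k})\le3 .
\end{equation}
We will bound each term on the left from below.

\emph{Step 2: A discrete description of relay $k$.} Fix $k\in\{2,\dots,N\}$, and let
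$\tau=\sqrt a\,\varepsilon_k$. Let $D=(D',D'')$ be a pair of independent uniform vectors on
$[0,1)^p$, independent of all signals. Define
\[
A=\lfloor Y_k/\tau+D'\rfloor,\qquad U=\lfloor aX_k+D''\rfloor,\qquad W=(A,U).
\]
Split the noise of relay $k$ into two independent halves, writing $Y_k=\tX+\sigma Z''$ with
$\tX=X+\sigma Z'$ and $\sigma=\varepsilon_k/\sqrt2$. Then $h(\tX)=pe_k$.

Since the relay has memory $T$, Lemma~\ref{lem:iso} applies for each fixed value of $D$. We
average over $D$ and use the convexity of $\Psi$ to get
\begin{equation}\label{eq:avg}
2\bar\Omega\ge\Psi\Big(\log\sigma+\frac1pH(W|D)-e_k-2\bar\Omega\Big),
\end{equation}
where $p\bar\Omega=H(W|\tX,D)+H(A|D)+p\log\tau-pe_k$.

\emph{Step 3: The cost $\bar\Omega$ is at most $\omega_k+o(1)$.} From $O_k$ and $X_{k-1}$
one can compute $aX_k+a^{1-k}O_{k-2}$, and $\rms(a^{1-k}O_{k-2})\le2/a$. By \eqref{eq:f1},
$H(U|O_k,X_{k-1},D)\le p\,o(1)$. The relay signals are independent given $X$, so
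\begin{align*}
p(v_k-v_{k-2})&=I(X_{k-1},X_k;O_k|X)\\
&\ge I(U;O_k|X,X_{k-1},D)\ \ge\ H(U|X,D)-p\,o(1).
\end{align*}
Since $\varepsilon_k/\tau=a^{-1/2}$, \eqref{eq:f1} also gives $H(A|X,D)\le p\,o(1)$. By the
Markov chain $X\to\tX\to Y_k$,
\[
H(W|\tX,D)\le H(W|X,D)\le p\,(v_k-v_{k-2}+o(1)).
\]

By \eqref{eq:f2}, $H(A|D)+p\log\tau=h(X+\xi)$, where $\xi=\varepsilon_kZ_k-\tau D'$ is
independent of $X$ and has $\rms(\xi)\le2\tau$. Let $\zeta$ be independent white Gaussian
noise of variance $\varepsilon_{k+1}^2/2=a\tau^2/2$. Then
\[
h(X+\xi)\le h(X+\zeta+\xi)\le h(X+\zeta)+I(\xi;\zeta+\xi)\le p\,(e_{k+1}+o(1)).
\]
As $e_{k+1}-e_k=t_k-t_{k+1}$, we conclude that
\begin{equation}\label{eq:cost}
\bar\Omega\le\omega_k+o(1).
\end{equation}

\emph{Step 4: The description is informative.} Write $Y_{>k}=(Y_{k+1},\dots,Y_N)$. By the
chain rule,
\[
I(X;Y)\le H(W|D)+I(X;Y_{>k}|W,D)+I(X;Y|Y_{>k},W,D).
\]
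We have $\rms(X-\tau A)\le2\tau$, so the second term is at most
$\frac p2\sum_{i>k}\log(1+4\tau^2/\varepsilon_i^2)\le p\,o(1)$.

In the third term, the conditioning determines $X_i$ for $i>k$, and
\[
Y-\sum_{i>k}a^iX_i-a^{k-1}U=O_{k-1}+a^{k-1}(aX_k-U)
\]
has rms value at most $3a^{k-1}$. Also,
$h(Y|X,Y_{>k},W,D)\ge h(Y|X,Y_{>k},Y_k,D)=h(O_{k-1}|X)$. The third term is therefore at most
$p\,(\log(3a^{k-1})-v_{k-1})$. It follows that
\[
\frac1pH(W|D)\ge-\log\varepsilon_k-\delta+v_{k-1}-\log3-o(1).
\]
Now use $e_k\le\frac12\log(3\pi e)-t_k$ and $t_k+v_{k-1}\ge y_k$, and note that
$\frac12\log2+\log3+\frac12\log(3\pi e)<3.1$. For large $a$, \eqref{eq:avg} and
\eqref{eq:cost} give
\begin{equation}\label{eq:level}
2\omega_k+o(1)\ge\Psi(y_k-\delta-2\omega_k-4).
\end{equation}

\emph{Step 5: Summing over the relays.} We claim that
\[
1-e^{-\omega_k}\ge\tfrac14\Psi(y_k-\delta-6)-o(1).
\]
If $\omega_k<1$, this follows from \eqref{eq:level} and $1-e^{-\omega_k}\ge\omega_k/2$. If
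$\omega_k\ge1$, it holds because $y_k-\delta-6<0$ and $\Psi(0)\le1/2$.

Since $y_k\ge0$ and $y_k-\delta-6<0$, the definition of $\Psi$ gives
$\Psi(y_k-\delta-6)\ge e^{y_k}\Psi(-\delta-6)$. Substituting in \eqref{eq:tele}, we obtain
for large $a$
\[
\frac{N-1}{4}\,\Psi(-\delta-6)\le3+o(1)\le4 .
\]
Hence $e^{-\delta-6}\le128\sqrt{2T}/N$ and $e^{-2\delta-12}\le128/N$. These two inequalities
imply \eqref{eq:target}, and Theorem~\ref{thm:conv} is proved.

\section{Conclusion}
For single-antenna diamond networks with known gains, we determined the worst-case gap to the
cutset bound as a function of the number of relays and their memory, up to an absolute
constant. Time-varying symbol-by-symbol relays suffice for a gap of $2\log N+O(1)$, while a
gap of $\log N+O(1)$ requires memory of the order of the number of relays. Relative to the
capacity itself, our results place the worst-case loss $C-C_T$ between $\log(1+N/T)-O(1)$ and
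$\log(N+N^2/T)+O(1)$. We have not determined where it lies in this range, and we have not
treated multiple antennas.

\appendices
\section{Proofs of the Geometric Lemmas}
\subsection{Proof of Lemma~\ref{lem:guard}}
Let $\|\cdot\|$ be the norm with unit ball $V$, and let $\varphi(y)=\PP[y+z\in V]$. Then
$\PP[\lambda=\xi\,|\,E]=\varphi(E-\xi)$ for $\xi\in\LL$. Put
\[
\Sigma=\EE\sum_{\xi\in\LL\setminus\{0\}}\sqrt{\varphi(E-\xi)} .
\]
Clearly $\PP[\lambda\ne0]\le\Sigma$. In $H(\lambda|E)$, bound the terms with $\xi\ne0$ by
$s\log(1/s)\le\sqrt s$, and the term with $\xi=0$ by $s\log(1/s)\le1-s$. This gives
$H(\lambda|E)\le2\Sigma$. It remains to bound $\Sigma$.

The cell $V$ is convex and contains the ball of radius $\sqrt d/3$. A point $y$ with
$\|y\|=1+s>1$ is therefore at Euclidean distance at least $s\sqrt d/3$ from $V$. Enclosing $V$
in a half-space at that distance from $y$, we get
\[
\varphi(y)\le\exp\Big(-\frac{s^2d}{18\sigma^2}\Big)=\exp\Big(-\frac{(sd)^2}{2u^2}\Big).
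\]
Let $\eta=w/d\le1/2$. Nonzero lattice points have $\|\xi\|\ge2$. The sets $(1-\eta)V-\xi$ with
$\xi\ne0$ are therefore contained in $\{\|y\|\ge1+\eta\}$, and they are disjoint. Since
$\{\|y\|\le1+s\}$ has volume $(1+s)^d\vol V$,
\[
\Sigma\le(1-\eta)^{-d}\int_\eta^\infty d\,(1+s)^{d-1}e^{-(sd)^2/(4u^2)}\,\mathrm ds
\le e^{2w}\int_w^\infty e^{t-t^2/(4u^2)}\,\mathrm dt .
\]
For $t\ge w\ge24u^2$, we have $2w+t\le3t\le t^2/(8u^2)$. Thus
\[
\Sigma\le\int_w^\infty e^{-t^2/(8u^2)}\,\mathrm dt\le\sqrt{2\pi}\,u\,e^{-w^2/(8u^2)},
\]
which proves the lemma.

\subsection{Proof of Lemma~\ref{lem:iso}}
For a bounded set $F$ of positive volume in any dimension, let
$\varphi_F(x)=\PP[x+\sigma Z\in F]$, and define
\[
\kappa_\sigma(F)=\frac{\int\varphi_F^2}{\vol F}
=\frac{\EE\vol\big(F\cap(F+\sqrt2\,\sigma Z)\big)}{\vol F},\qquad
\psi(F)=-\log\kappa_\sigma(F).
\]
The functional $\psi$ is nonnegative, and it is additive over Cartesian products.

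\emph{Step 1: A bound for sets in $\R^d$.} Let $F\subset\R^d$ have volume $\ell^d$. We show
that
\begin{equation}\label{eq:set}
\psi(F)\ge d\,\Psi(x),\qquad x=\log(\sigma/\ell).
\end{equation}
We first follow Nash's argument \cite{nash}. Let $\phi_t$ be the indicator of $F$ convolved
with white Gaussian noise of variance $t$, and let
$r(t)=(\|\phi_t\|_1/\|\phi_t\|_2)^{4/d}$. Then $r(0)=\ell^2$, $\|\phi_t\|_1=\ell^d$, and
$\frac{\mathrm d}{\mathrm dt}\|\phi_t\|_2^2=-\|\nabla\phi_t\|_2^2$.

Stam's inequality \cite{stam} states that a density on $\R^d$ with entropy $h$ has Fisher
information at least $2\pi e\,d\,e^{-2h/d}$. The density $\phi_t^2/\|\phi_t\|_2^2$ has Fisher
information $4\|\nabla\phi_t\|_2^2/\|\phi_t\|_2^2$. By Jensen's inequality, its entropy is at
most $\frac d2\log r(t)$. Hence
\[
r'(t)=\frac{2r(t)}{d}\,\frac{\|\nabla\phi_t\|_2^2}{\|\phi_t\|_2^2}\ge\pi e .
\]
Since $\kappa_\sigma(F)=(\ell^2/r(\sigma^2))^{d/2}$, we obtain
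\begin{equation}\label{eq:nash}
\kappa_\sigma(F)\le(1+\pi e\,\sigma^2/\ell^2)^{-d/2}.
\end{equation}
For $x\ge0$, this gives $\psi(F)/d\ge1+x\ge\Psi(x)$.

Now let $x<0$, and put $s=\sqrt d\,e^x$. Concavity of the logarithm and \eqref{eq:nash} give
$\psi(F)\ge s^2$. We also claim that $\psi(F)\ge2s/5$, which needs proof only for $s<1$. For
this we use subadditivity, as in \cite{ko}. For every vector $z$ and positive integer $j$,
\[
\vol(F\setminus(F+jz))\le j\vol(F\setminus(F+z)),
\]
and so $1-\kappa_{j\sigma}(F)\le j(1-\kappa_\sigma(F))$. Take $j=\lceil1/s\rceil\le2/s$. By
\eqref{eq:nash} and $d\ge2$, we have $\kappa_{j\sigma}(F)\le(1+\pi e/d)^{-d/2}<1/5$. Hence
$\psi(F)\ge1-\kappa_\sigma(F)\ge2s/5$. The two bounds together give
$d\,\Psi(x)=(s+s^2)/4\le\psi(F)$, which proves \eqref{eq:set}.

\emph{Step 2: From sets to entropy.} In this step the dimension $p$ is arbitrary, and we do not
use the restriction to windows. Let $F_w$ be the set of values of $\tY$ that give $W=w$. Null
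sets among these can be ignored. Let $\rho$ be the density of $\tX$, and let $\alpha_w$ be the
probability that $\tY$ lies in the grid cube containing $F_w$. Since
$\PP[W=w\,|\,\tX]=\varphi_{F_w}(\tX)$,
\[
\EE\bigg[\frac{\varphi_{F_W}(\tX)\,\alpha_W}{\tau^p\,\kappa_\sigma(F_W)\,\rho(\tX)}\bigg]
\le\sum_w\frac{\alpha_w\vol F_w}{\tau^p}=1 .
\]
By Jensen's inequality, the logarithm of the bracketed variable has nonpositive mean. That is,
\begin{equation}\label{eq:oneshot}
\EE\,\psi(F_W)\le H(W|\tX)+H(A)+p\log\tau-h(\tX).
\end{equation}

\emph{Step 3: Separating the windows.} Divide the coordinates into $p/d$ consecutive blocks of
length $d$. Let $\Ev$ and $\Od$ be the sets of coordinates in the even and odd blocks, of sizes
$p_\Ev$ and $p_\Od$. A window of $d$ consecutive coordinates meets at most one even block. Once
$\tY_\Od$ is fixed, each level set of $W$ is therefore a Cartesian product over the even blocks.
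Let $F^{(b)}\subset\R^d$, for $b$ even, be the factors of the level set that contains
$\tY_\Ev$. Define $F^{(b)}$ for odd $b$ in the same way, by fixing $\tY_\Ev$.

The noise $Z_\Ev$ is independent of $(\tX,\tY_\Od)$. We may thus apply \eqref{eq:oneshot}
conditionally on $\tY_\Od$, which gives
\[
\sum_{b\text{ even}}\EE\,\psi(F^{(b)})\le
H(W|\tX_\Ev,\tY_\Od)+H(A_\Ev|\tY_\Od)+p_\Ev\log\tau-h(\tX_\Ev|\tY_\Od).
\]
The right side is at most $p\Omega$, because
\begin{align*}
H(W|\tX_\Ev,\tY_\Od)&=H(W|\tX,\tY_\Od)\le H(W|\tX),\\
H(A_\Ev|\tY_\Od)&\le H(A)-H(A_\Od),\\
h(\tX_\Ev|\tY_\Od)&=h(\tX_\Ev,\tY_\Od)-h(\tY_\Od)\ge h(\tX)-H(A_\Od)-p_\Od\log\tau .
\end{align*}
The same holds for the odd blocks, so
\begin{equation}\label{eq:sumpsi}
\sum_b\EE\,\psi(F^{(b)})\le2p\Omega .
\end{equation}

\emph{Step 4: The factors are small on average.} Given $(A,\tY_\Od)$, the level sets of $W$
partition a cube of volume $\tau^{p_\Ev}$. Compare the law of $W$ with the law proportional to
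their volumes. Nonnegativity of relative entropy gives
\[
\sum_{b\text{ even}}\EE\log\vol F^{(b)}\le p_\Ev\log\tau-H(W|A,\tY_\Od),
\]
and likewise for the odd blocks. Since $W$ is a function of $\tY$,
\[
H(W|A,\tY_\Od)=I(W;\tY_\Ev|A,\tY_\Od)\ge
H(W|A)-H(W|A,\tY_\Ev)-I(\tY_\Ev;\tY_\Od|A).
\]
Given $A$, the vector $\tY$ lies in a cube of side $\tau$, so
\[
I(\tY_\Ev;\tY_\Od|A)\le p\log\tau-h(\tY|A)=p\log\tau+H(A)-h(\tY)\le p\Omega .
\]
Combining these bounds, and using $p\log\tau+H(A)\le h(\tX)+p\Omega$, we get
\begin{equation}\label{eq:sumvol}
\sum_b\EE\log\vol F^{(b)}\le p\log\tau+H(A)-H(W)+p\Omega\le h(\tX)-H(W)+2p\Omega .
\end{equation}

Finally, \eqref{eq:sumpsi}, \eqref{eq:set} and the convexity of $\Psi$ give
\[
2\Omega\ge\frac dp\sum_b\EE\,\Psi\Big(\log\sigma-\frac1d\log\vol F^{(b)}\Big)
\ge\Psi\Big(\log\sigma-\frac1p\sum_b\EE\log\vol F^{(b)}\Big).
\]
The lemma follows from \eqref{eq:sumvol}, since $\Psi$ is increasing.

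\begin{thebibliography}{99}
\bibitem{schein} B. Schein and R. Gallager, ``The Gaussian parallel relay network,'' in
\emph{Proc. IEEE Int. Symp. Inf. Theory}, 2000, p.~22.
\bibitem{adt} A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, ``Wireless network information
flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, 2011.
\bibitem{nnc} S. H. Lim, Y.-H. Kim, A. El Gamal, and S.-Y. Chung, ``Noisy network coding,''
\emph{IEEE Trans. Inf. Theory}, vol.~57, no.~5, 2011.
\bibitem{co} B. Chern and A. \"Ozg\"ur, ``Achieving the capacity of the $N$-relay Gaussian
diamond network within $\log N$ bits,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~12, 2014.
arXiv:1207.5660.
\bibitem{likim} J. Li and Y.-H. Kim, ``Partial decode--forward relaying for the Gaussian two-hop
relay network,'' arXiv:1508.00443.
\bibitem{sengupta} A. Sengupta, I.-H. Wang, and C. Fragouli, ``Optimizing
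quantize-map-and-forward relaying for Gaussian diamond networks,'' in \emph{Proc. IEEE Inf.
Theory Workshop}, 2012.
\bibitem{kolte} R. Kolte, A. \"Ozg\"ur, and A. El Gamal, ``Capacity approximations for Gaussian
relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~9, 2015.
\bibitem{nd} U. Niesen and S. N. Diggavi, ``The approximate capacity of the Gaussian $N$-relay
diamond network,'' arXiv:1008.3813.
\bibitem{naz} C. Nazaroglu, A. \"Ozg\"ur, and C. Fragouli, ``Wireless network simplification:
The Gaussian $N$-relay diamond network,'' arXiv:1103.2046.
\bibitem{gj} K. S. Gomadam and S. A. Jafar, ``Optimal relay functionality for SNR maximization
in memoryless relay networks,'' arXiv:cs/0510002.
\bibitem{ks} M. N. Khormuji and M. Skoglund, ``On instantaneous relaying,'' \emph{IEEE Trans.
Inf. Theory}, vol.~56, 2010.
\bibitem{nft} U. Niesen, C. Fragouli, and D. Tuninetti, ``On the capacity of line networks,''
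\emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.
\bibitem{cs} J. H. Conway and N. J. A. Sloane, ``A fast encoding method for lattice codes and
quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, 1983.
\bibitem{korw} G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson, ``Spherical cubes and
rounding in high dimensions,'' in \emph{Proc. IEEE FOCS}, 2008.
\bibitem{wo} X. Wu and A. \"Ozg\"ur, ``Cut-set bound is loose for Gaussian relay networks,''
\emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018.
\bibitem{nash} J. Nash, ``Continuity of solutions of parabolic and elliptic equations,''
\emph{Amer. J. Math.}, vol.~80, 1958.
\bibitem{stam} A. J. Stam, ``Some inequalities satisfied by the quantities of information of
Fisher and Shannon,'' \emph{Inf. Control}, vol.~2, 1959.
\bibitem{ko} G. Kindler and R. O'Donnell, ``Gaussian noise sensitivity and Fourier tails,'' in
\emph{Proc. IEEE Conf. Computational Complexity}, 2012.
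\bibitem{rogers} C. A. Rogers, ``A note on coverings and packings,'' \emph{J. London Math.
Soc.}, vol.~25, 1950.
\bibitem{zf} R. Zamir and M. Feder, ``On universal quantization by randomized uniform/lattice
quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, 1992.
\end{thebibliography}
\end{document}
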